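# Sharp convergence rates for subsampling in Bayesian model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximating the marginal likelihood of a generalised linear model (GLM) requires an optimisation that is expensive for tall data. Lachmann, Storvik, Frommlet and Hubin (2022) run a few steps of batch stochastic gradient descent (BSGD) whenever a Markov chain proposes a model, and keep the best likelihood value found. They proved that the resulting model probabilities are consistent and left the rate of convergence open. We determine this rate. Let the largest model have $D\ge4$ parameters and let the step sizes be of order $\tau^{-l}$, $0<l<1$. With warm starts, the error after $t$ iterations has exact order $t^{-\kappa}$, where $\kappa=l+\min\{2/D,\,2(1-l)/(D-2)\}$. This is polynomially faster than the usual rate $t^{-l}$ of BSGD. For $l>2/D$ we obtain a Weibull limit law and show that almost all passes over the full data can be dropped without changing it. Restarts give only $t^{-2/D}$, whereas a shrinking randomisation gives $t^{-l-2/D}$, which can be faster than $1/t$. We also prove a strong law for the Monte Carlo estimates and locate the threshold for their central limit theorem.

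**Keywords:** Bayesian model selection · Subsampling · MCMC · Stochastic gradient descent · Rates of convergence

## 1 Introduction

Bayesian model selection and model averaging rest on the posterior probabilities

$$
p(\mathfrak m|\mathbf y)=\frac{p(\mathbf y|\mathfrak m)p(\mathfrak m)}{\sum_{\mathfrak m'\in\mathcal M}p(\mathbf y|\mathfrak m')p(\mathfrak m')},\tag{1}
$$

where $p(\mathbf y|\mathfrak m)$ is the marginal likelihood (MLIK) of model $\mathfrak m$. For a GLM, the MLIK is usually approximated through the maximum likelihood estimate (MLE), and $\mathcal M$ is explored by Markov chain Monte Carlo (MCMC). With many observations, finding the MLEs dominates the cost.

Lachmann et al. (2022) therefore optimise only partially at each proposal, using BSGD, and store the largest MLIK estimate seen for each model. Their main result (Theorem 1 of the arXiv version) concerns warm starts, where BSGD resumes from its previous state. It states that the renormalised estimates of the model probabilities converge almost surely. For restarts with a small randomisation, their Theorem 2 gives convergence in probability. Lachmann and Hubin (2023) apply the method to nonlinear models.

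Several questions were left open in the original paper. It gives no rates, and it asks why restarts converge so slowly in long runs and whether warm starts do better. Its results on the Monte Carlo estimates depend on conditions that were not verified. Finally, every iteration still needs a pass over the full data.

Standard theory gives a squared error of order $\tau^{-l}$ for the $\tau$-th BSGD iterate (Mertikopoulos et al., 2020, Theorem 4), and of order $1/\tau$ after averaging (Polyak and Juditsky, 1992). These results do not identify the rate here, because the algorithm uses the *best* iterate. What matters is how close the trajectory ever comes to the MLE. We show that the resulting error in the model probabilities has exact order $t^{-\kappa}$, with

$$
\kappa=\begin{cases}l+2/D,& l\le 2/D,\\ l+2(1-l)/(D-2),& l\ge 2/D.\end{cases}\tag{2}
$$

Our conditions cover logistic regression and also Gaussian regression, which the Lipschitz condition of the original Theorem 1 excludes.

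Close approaches to a point have been studied in related settings. The exponent $1/(D-2)$ appears for random walks in Dvoretzky and Erdős (1951). The rate $t^{-2/D}$ and its Weibull law are classical for independent random search (Zhigljavsky and Žilinskas, 2008). Galatolo and Chrétien (2026) obtain exponential laws for hitting times of shrinking targets by a fixed random dynamical system with a stationary measure, and apply them to stochastic gradient descent. In our setting the step sizes vanish, the noise takes finitely many values, and the target may be much smaller than one step. The local limit theorem of Konakov, Mammen and Huang (2023) assumes noise with a smooth density, so we prove the local estimate that we need. Our way of counting clusters of visits is guided by the clumping heuristic of Aldous (1989).

Section 2 describes the model and the algorithm. Section 3 first treats a single model and then combines the result with MCMC. Section 4 gives examples, and Section 5 discusses limitations.

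## 2 Model selection for GLMs

### 2.1 The model

Consider a GLM with known dispersion, an intercept and $p\ge3$ candidate covariates. The model space is $\mathcal M=\{0,1\}^p$, and all prior probabilities $p(\mathfrak m)$ are positive. Model $\mathfrak m$ has $d_{\mathfrak m}$ coefficients. The full model, denoted $F$, is the only one with $D=p+1$ coefficients. The $n$ observations are fixed throughout, so all probabilities refer to the algorithm.

Write $f_{\mathfrak m}(\theta)=-\ln p(\mathbf y|\theta,\mathfrak m)=\sum_{i=1}^n f_{\mathfrak m,i}(\theta)$, and let $\hat\theta_{\mathfrak m}$ be the MLE. The target is the BIC form of the Laplace approximation used by Lachmann et al. (2022):

$$
p_L(\mathbf y|\mathfrak m)=n^{-d_{\mathfrak m}/2}e^{-f_{\mathfrak m}(\hat\theta_{\mathfrak m})},\qquad \pi(\mathfrak m)\propto p(\mathfrak m)p_L(\mathbf y|\mathfrak m).\tag{3}
$$

### 2.2 MCMC with BSGD

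Each model has its own recursion

$$
\theta_{\tau+1}=\theta_\tau-\alpha_\tau g_{\mathfrak m}(\theta_\tau,w_{\tau+1}),\qquad g_{\mathfrak m}(\theta,w)=\frac nb\sum_{i\in w}\nabla f_{\mathfrak m,i}(\theta),\tag{4}
$$

where the batches $w_\tau$ are independent uniform subsets of size $b<n$. The proposal kernel $q$ on $\mathcal M$ is fixed and irreducible, and $q(\mathfrak m'|\mathfrak m)>0$ if and only if $q(\mathfrak m|\mathfrak m')>0$.

**Algorithm 1.** Fix an integer $U\ge1$ and $\beta\in[0,1)$. Give every model the same initial *record*, a positive constant smaller than $\min_{\mathfrak m}p_L(\mathbf y|\mathfrak m)$. At iteration $s=1,2,\dots$:

1. Propose $\mathfrak m^\star\sim q(\cdot|\mathfrak m_{s-1})$. Suppose that this is the $k$-th proposal of $\mathfrak m^\star$.
2. Advance its recursion (4) by $U$ steps, to $\theta_{kU}$.
3. With probability $k^{-\beta}$, evaluate $n^{-d_{\mathfrak m^\star}/2}e^{-f_{\mathfrak m^\star}(\theta_{kU})}$ on the full data. Replace the record of $\mathfrak m^\star$ if this value is larger.
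4. Obtain $\mathfrak m_s$ by the Metropolis–Hastings rule, with the records in place of the MLIKs.

For $\beta=0$ this is Algorithm 4 of Lachmann et al. (2022), with warm starts and without the optional randomisation.

The Monte Carlo estimate $\hat p^{(t)}_{MC}$ is the empirical distribution of $\mathfrak m_1,\dots,\mathfrak m_t$. The renormalised estimate $\hat p^{(t)}_{RM}$ (Clyde et al., 1996) is obtained by inserting the records in (1) and restricting to the visited models. We study

$$
\mathrm{err}_t=\tfrac12\sum_{\mathfrak m}\big|\hat p^{(t)}_{RM}(\mathfrak m|\mathbf y)-\pi(\mathfrak m)\big|.
$$

## 3 Rates of convergence under subsampling

We use the following conditions.

**Condition 1.** Every $f_{\mathfrak m,i}$ is convex and three times continuously differentiable, with a Lipschitz gradient.

**Condition 2.** For every model the MLE exists, and $H_{\mathfrak m}=\nabla^2f_{\mathfrak m}(\hat\theta_{\mathfrak m})$ and $\Gamma_{\mathfrak m}=\operatorname{Cov}g_{\mathfrak m}(\hat\theta_{\mathfrak m},w)$ are positive definite.

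**Condition 3.** The step sizes are deterministic and positive, with $\alpha_\tau=\Theta(\tau^{-l})$ and $0<l<1$.

**Condition 4.** Almost surely, no iterate of the full model equals $\hat\theta_F$ exactly.

Condition 4 is needed only for lower bounds and limit laws. For $d\ge3$ put

$$
\kappa_d'=l+\frac{2(1-\beta)}d,\qquad \kappa_d''=l+\frac{2(1-l)}{d-2},\qquad \kappa_d=\min(\kappa_d',\kappa_d'').\tag{5}
$$

All three decrease strictly in $d$. Also, $\kappa''_d<\kappa'_d$ if and only if

$$
\beta<\beta_d:=\frac{ld-2}{d-2}=2l-\kappa_d''.
$$

### 3.1 Estimating the MLIK of one model

Assume Conditions 1–3, fix a model of dimension $d$, and drop its index. Translate the MLE to $0$ and call the iterates $x_\tau$. Put $\xi=g(0,w)$, so that $\mathbb E\xi=0$ and $\operatorname{Cov}\xi=\Gamma$.

Let $e_\tau$ indicate that $x_\tau$ is evaluated in Step 3. These indicators are independent of each other and of the iterates. Let $\mathcal F_\tau$ be the history up to step $\tau$, and define the best gap

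$$
Z_T=\min\{f(x_\tau)-f(0):\tau\le T,\ e_\tau=1\}.
$$

Besides $H,\Gamma>0$, this subsection uses only that $g(\cdot,w)$ is drawn uniformly from finitely many Lipschitz gradients of convex $C^3$ functions, with mean $\nabla f$. Positive constants $c,C$ may change from line to line.

#### 3.1.1 Convergence and localisation

**Lemma 1.** *Almost surely, $x_\tau\to0$. This also holds for $l=1$.*

*Proof.* The variable $\langle g(x,w)-\xi,x\rangle$ is nonnegative and has mean $s=\langle\nabla f(x),x\rangle$. Since there are finitely many batches, it is at most $Cs$. Co-coercivity of Lipschitz convex gradients gives $|g(x,w)|^2\le C(1+s)$.

Fix $\delta>0$ and let constants depend on it. For $|x|\ge\delta$, convexity and $H>0$ give $c|x|\le s\le C|x|^2$. Hence $|g|^2+|\langle g,x\rangle|\le Cs$. For large $\tau$, given $x_\tau=x$, the variable $\zeta=|x_{\tau+1}|^2/|x|^2-1$ therefore satisfies

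$$
\mathbb E\zeta\le-\alpha_\tau s/|x|^2,\qquad |\zeta|\le C\alpha_\tau s/|x|^2\le C\alpha_\tau .
$$

The first inequality shows that $|x_\tau|^2$ has drift at most $-c\alpha_\tau$ outside the ball $\{|x|<\delta\}$. As $\sum\alpha_\tau=\infty$, this ball is visited infinitely often.

Now let $\sigma$ be large and $k=c_0\sigma^l$, with $c_0$ small. For $\tau\ge\sigma$,

$$
\mathbb E(1+\zeta)^k\le\mathbb Ee^{k\zeta}\le1+k\mathbb E\zeta+k^2\mathbb E\zeta^2\le1 .
$$

Thus $|x_\tau|^{2k}$, started at $\sigma$ and stopped on entering the ball, is a supermartingale. The probability that $|x_\sigma|\le2\delta$ and the norm then reaches $3\delta$ before the ball is entered is at most $(2/3)^{2c_0\sigma^l}$. This is summable in $\sigma$. Every late exit from the ball lands in $\{|x|\le2\delta\}$, so the Borel–Cantelli lemma gives $\limsup|x_\tau|\le3\delta$. ∎

Choose a smooth cutoff $\chi$ that equals $1$ for $|x|\le\delta$ and $0$ for $|x|\ge2\delta$, with $|\nabla\chi|\le C/\delta$. Define

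$$
\bar g(x,w)=\xi+Hx+\chi(x)\{g(x,w)-\xi-Hx\},\qquad \Phi_\tau(x)=x-\alpha_\tau\bar g(x,w_{\tau+1}).
$$

The function $\bar g-Hx$ and its first two derivatives are bounded. The Jacobian of $\mathbb E\bar g$ is $H+O(\delta)$ everywhere, and we fix $\delta$ so that its symmetric part is at least $H/2$.

Consequently there are a time $\tau_*$ and a ball $K\supset\{|x|\le\delta\}$ such that, for $\tau\ge\tau_*$, the map $\Phi_\tau$ is a diffeomorphism of $\mathbb R^d$, sends $K$ into $K$, and satisfies

$$
\begin{aligned}
\mathbb E|\Phi_\tau(x)-\Phi_\tau(x')|^2&\le(1-c\alpha_\tau)|x-x'|^2,\\
\mathbb E|\Phi_\tau(x)|^2&\le(1-c\alpha_\tau)|x|^2+C\alpha_\tau^2 .
\end{aligned}\tag{6}
$$

The *localised recursion* applies these maps from a time $\tau_0\ge\tau_*$. It starts at $x_{\tau_0}$ if $|x_{\tau_0}|\le\delta$, and at $0$ otherwise. By Lemma 1, it agrees with the original recursion at all later times with probability tending to one as $\tau_0\to\infty$. **In Lemmas 2–4, $x_\tau$ denotes the localised recursion.**

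Let $\varphi_\tau$ be the $N(0,V_\tau)$ density, where $V_{\tau_*}=I_d$ and

$$
V_{\tau+1}=(I_d-\alpha_\tau H)V_\tau(I_d-\alpha_\tau H)+\alpha_\tau^2\Gamma .\tag{7}
$$

A lemma of Chung (1954) states that $u_{\tau+1}\le(1-c\tau^{-l})u_\tau+C\tau^{-2l}$ implies $\limsup\tau^lu_\tau\le C/c$, and that the reverse inequality implies $\liminf\tau^lu_\tau\ge C/c$. Hence all eigenvalues of $V_\tau$ are $\Theta(\tau^{-l})$. If $\alpha_\tau\sim a\tau^{-l}$, let $\Sigma$ solve $H\Sigma+\Sigma H=\Gamma$. The same lemma, applied to $\|V_\tau-a\tau^{-l}\Sigma\|$, gives $\tau^lV_\tau\to a\Sigma$.

In Lemmas 2–4, $T\to\infty$ and all times lie in $[\varepsilon T,3T]$ for a fixed $\varepsilon>0$. We write

$$
\alpha=T^{-l},\qquad\rho=T^{-\beta},\qquad L=\lceil\alpha^{-1}\ln^2T\rceil,\qquad L'=L\lceil\ln T\rceil .
$$

Note that $L'=o(T)$. All bounds are uniform in the times, in the state in $K$, and in $\tau_0\le\varepsilon T$.

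#### 3.1.2 Probabilities of small sets

The next lemma shows that the iterates look Gaussian near the MLE at every polynomial scale, including scales below the step size.

**Lemma 2.** *Fix $A,\eta>0$ and a Lipschitz function $\psi$ with compact support. Uniformly for $T^{-A}\le r\le T^{-\eta}\sqrt\alpha$ and $\tau\ge\sigma+L$,*

$$
\mathbb E[\psi(x_\tau/r)\mid\mathcal F_\sigma]=r^d\varphi_\tau(0)\Big(\int\psi+o(1)\Big).
$$

*In particular, $\mathbb P(|x_\tau|\le r\mid\mathcal F_\sigma)=\Theta((r^2/\alpha)^{d/2})$.*

*Proof.* By the tower property we may take $\tau=\sigma+L$. Start a second trajectory from an independent $\tilde x_\sigma\sim N(0,V_\sigma)$, and drive it by the same batches. By (6),

$$
\mathbb E[|x_\tau-\tilde x_\tau|\mid\mathcal F_\sigma]\le Ce^{-c\ln^2T}=o(r^{d+1}).
$$

It therefore suffices to prove the claim for $\tilde x_\tau$.

The densities of this trajectory satisfy $p_{j+1}=\mathcal L_jp_j$, where

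$$
\mathcal L_ju(y)=\mathbb E\big[u(\Phi_j^{-1}y)\,|\det \nabla\Phi_j^{-1}(y)|\big].
$$

The operator $\mathcal L_j$ is positive, and $\mathcal L_j1\le1+C\alpha$. We claim that

$$
|\mathcal L_j\varphi_j-\varphi_{j+1}|\le\alpha^{5/4}\varphi_{j+1}+e^{-c\ln^4T}\quad\text{on }\mathbb R^d.\tag{8}
$$

Put $x=\Phi_j^{-1}y$, so that $|x-y|\le C\alpha(1+|y|)$. If $|y|>\sqrt\alpha\ln^2T$, then $|x|\ge|y|/2$, and both densities in (8) are at most $e^{-c\ln^4T}$.

Suppose instead that $|y|\le\sqrt\alpha\ln^2T$, and let $\tilde O$ hide powers of $\ln T$. Put $\Omega=V_j^{-1}=O(1/\alpha)$, and let $J$ be the Jacobian of $\bar g(\cdot,w)$ at $0$, so that $\mathbb EJ=H$. Then

$$
x-y=\alpha_j(\xi+Jy)+\tilde O(\alpha^2),\qquad \det\nabla\Phi_j^{-1}(y)=1+\alpha_j\operatorname{tr}J+\tilde O(\alpha^{3/2}).
$$

Therefore $\mathcal L_j\varphi_j(y)/\varphi_j(y)$ is the expectation of

$$
\exp\Big\{-\alpha_jy^\top\Omega\xi-\alpha_jy^\top\Omega Jy-\tfrac12\alpha_j^2\xi^\top\Omega\xi+\alpha_j\operatorname{tr}J+\tilde O(\alpha^{3/2})\Big\}.
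$$

The first term in the exponent is centred and $\tilde O(\alpha^{1/2})$, and the next three are $\tilde O(\alpha)$. The expectation thus equals

$$
1+\alpha_j(\operatorname{tr}H-y^\top\Omega Hy)+\tfrac12\alpha_j^2\{y^\top\Omega\Gamma\Omega y-\operatorname{tr}(\Omega\Gamma)\}+\tilde O(\alpha^{3/2}).\tag{9}
$$

On the other hand, (7) gives $V':=V_{j+1}-V_j=-\alpha_j(HV_j+V_jH)+\alpha_j^2\Gamma+O(\alpha^3)$, and

$$
\varphi_{j+1}(y)/\varphi_j(y)=1-\tfrac12\operatorname{tr}(\Omega V')+\tfrac12y^\top\Omega V'\Omega y+\tilde O(\alpha^2).
$$

Substituting $V'$ gives (9) again, which proves (8).

By induction from $p_\sigma=\varphi_\sigma$, we obtain $|p_j-\varphi_j|\le a_j\varphi_j+b_j$, where $a_\sigma=b_\sigma=0$ and

$$
1+a_{j+1}=(1+\alpha^{5/4})(1+a_j),\qquad b_{j+1}=(1+C\alpha)b_j+(1+a_j)e^{-c\ln^4T}.
$$

After $L$ steps, $a_\tau=o(1)$ and $b_\tau\le2Le^{C\ln^2T-c\ln^4T}=o(1)$. Finally, $\varphi_\tau(0)=\Theta(\alpha^{-d/2})$, and $\varphi_\tau(y)\sim\varphi_\tau(0)$ uniformly for $|y|=O(r)$. Integrating $\psi(y/r)p_\tau(y)$ completes the proof. ∎

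Visits to a small ball come in clusters. We bound their size with a Lyapunov function in the style of Lamperti (1960).

**Lemma 3.** *Let $d\ge3$ and $\eta>0$. There is a constant $A_0$ such that, for $A_0\alpha\le R\le T^{-\eta}\sqrt\alpha$ and every stopping time $S$,*

$$
\mathbb E\Big[\sum_{\tau=S}^{S+2L'}\mathbf 1(|x_\tau|\le R)\,\Big|\,\mathcal F_S\Big]\le C\frac{R^2}{\alpha^2}\Big\{(1+|x_S|/R)^{2-d}+o(1)\Big\}.
$$

*Proof.* A linear change of coordinates, which only alters constants, makes $\Gamma=I_d$. On $K$ we then have $|\bar g|\le C$, $|\mathbb E\bar g|\le C|x|$ and $\|\mathbb E\bar g\bar g^\top-I_d\|\le C|x|$. Put

$$
v=(R^2+|x|^2)^{1/2},\qquad W=v^{2-d}-\tfrac12R^{1/2}v^{3/2-d}.
$$

Then $0\le W\le v^{2-d}$, and the derivatives of $W$ of order $j\le 3$ are $O(v^{2-d-j})$. The Laplacian of $v^{-s}$ is $sv^{-s-4}\{(s+2-d)v^2-(s+2)R^2\}$. Since $\frac12(d-\frac32)(d+\frac12)\le d(d-2)$ for $d\ge3$, the Laplacian of $W$ is at most $-cR^{1/2}v^{-d-1/2}$.

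For large $A_0$, one step has length at most $v/2$. Taylor's formula gives

$$
\mathbb EW(\Phi_\tau x)-W(x)\le-c\alpha^2R^{1/2}v^{-d-1/2}+C\alpha v^{2-d}+C\alpha^3v^{-d-1}.
$$

One third of the negative term absorbs the last term if $A_0$ is large. Another third absorbs the middle term when $v\le v_0:=c'\alpha^{2/5}R^{1/5}$, with $c'$ small. Hence, throughout $K$,

$$
\mathbb EW(\Phi_\tau x)-W(x)\le-c\alpha^2R^{-d}\mathbf 1(|x|\le R)+C\alpha v_0^{2-d}.
$$

Sum this from $S$ to $S+2L'$ and use $W\ge0$. The claim follows because

$$
\alpha L'(R/v_0)^{d-2}\le C(R^2/\alpha)^{2(d-2)/5}\ln^3T\to0. \qquad ∎
$$

#### 3.1.3 The best iterate

Let $d\ge3$, $Q(x)=x^\top Hx/2$ and $\mathcal E=\{Q\le1\}$. Let $B$ be Brownian motion with covariance $\Gamma$ per unit time, and let $G\psi(z)=\mathbb E\int_0^\infty\psi(z+B_s)\,ds$ be its potential operator.

We use the following classical facts (Port and Stone, 1978). The ellipsoid $\mathcal E$ carries an equilibrium measure whose potential is at most $1$ everywhere and equals $1$ on $\mathcal E$. Its mass is the capacity $\operatorname{Cap}(\mathcal E)\in(0,\infty)$, and $\operatorname{Cap}(s\mathcal E)=s^{d-2}\operatorname{Cap}(\mathcal E)$.

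We say that a *hit* occurs at $\tau$ if $e_\tau=1$ and $x_\tau\in r\mathcal E$.

**Lemma 4.** *Let $r^2=uT^{-\kappa_d}$ with $\ln^{-4}T\le u\le\ln^4T$, and put*

$$
\lambda=(r^2/\alpha)^{d/2}\min(\rho,\alpha^2/r^2).
$$

*(a) For every interval $I\subset[\sigma+L,2T]$ with $L\le|I|\le L'$,*

$$
c|I|\lambda\le\mathbb P(\text{hit in }I\mid\mathcal F_\sigma)\le C|I|\lambda .
$$

*(b) If $\alpha_\tau\sim a\tau^{-l}$, $\beta<\beta_d$ and $I=(\sigma+L,\sigma+L+L']$, this probability is*

$$
(1+o(1))\,L'\alpha_\sigma^2\varphi_\sigma(0)r^{d-2}\operatorname{Cap}(\mathcal E).
$$

*Proof.* Throughout, we condition on $\mathcal F_\sigma$. Lemmas 2 and 3 apply because $\kappa_d>l$. Let $S$ be the first hit in $I$, and let $P$ be the probability that it exists. Obtain $I^+$ and $I^-$ by adding or removing $L$ times at the right end of $I$.

(a) By Lemma 2, the expected number of hits in $I$ is $\Theta(|I|\rho(r^2/\alpha)^{d/2})$. Apply Lemma 3 with $R=C\max(r,\alpha)$. Given $\mathcal F_S$, the expected number of hits in $I$ is then at most $C(1+\rho r^2/\alpha^2)$. Dividing gives $P\ge c|I|\lambda$.

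The first moment also gives $P\le C|I|\rho(r^2/\alpha)^{d/2}$, which is the required upper bound when $r<\alpha$. Suppose that $r\ge\alpha$. By (6), $\mathbb E[|x_{S+j}|^2\mid\mathcal F_S]\le Cr^2$ for $0\le j\le r^2/\alpha^2$, and $r^2/\alpha^2=o(L)$. By Markov's inequality, the expected number of $\tau\in I^+$ with $|x_\tau|\le C'r$ is at least $Pr^2/(2\alpha^2)$ for a large constant $C'$. By Lemma 2, it is at most $C|I|(r^2/\alpha)^{d/2}$. The two upper bounds together give $P\le C|I|\lambda$.

(b) Put $N=r^2/\alpha_\sigma^2$. Then $\alpha N\to0$ and $\rho N=\Theta(uT^{\beta_d-\beta})\to\infty$.

Let $S'$ be any stopping time with $x_{S'}\in r\mathcal E$, and fix $A>0$. Replacing $\bar g(x_\tau,w)$ by $\xi$ in the next $AN$ increments changes the path by at most $C\alpha\sum|x_\tau|$. By (6), this has expectation $O(\alpha Nr)=o(r)$. Since $\alpha_\tau/\alpha_\sigma\to1$ uniformly on the block, Donsker's theorem shows that $(x_{S'+\lfloor sN\rfloor}-x_{S'})/r$ converges to $B_s$ on $[0,A]$, uniformly in the starting state.

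For a smooth $\psi\ge0$ with compact support, put $Y_J=N^{-1}\sum_{\tau\in J}\psi(x_\tau/r)$. Then, uniformly for $L\le j\le2L'$,

$$
\mathbb E[Y_{[S',S'+j]}\mid\mathcal F_{S'}]=G\psi(x_{S'}/r)+o(1).\tag{10}
$$

Indeed, the first $AN$ terms are handled by the convergence just shown. By Lemma 3 at time $S'+\lfloor AN\rfloor$, the rest contribute at most $C\sup_{z\in\mathcal E}\mathbb E(1+|z+B_A|)^{2-d}+o(1)$. The supremum tends to zero as $A\to\infty$.

Fix a small $\eta>0$. Mollifying the equilibrium measures of $(1\pm2\eta)\mathcal E$ gives smooth, compactly supported $\psi_\pm\ge0$ with

$$
\int\psi_\pm=(1\pm2\eta)^{d-2}\operatorname{Cap}(\mathcal E),\qquad G\psi_+=1\text{ on }\mathcal E,\qquad G\psi_-\le1,
$$

and with $\psi_-$ supported in $(1-\eta)\mathcal E$. Using $\psi_\pm$ on $I^\pm$, Lemma 2 gives

$$
\mathbb EY_{I^\pm}\sim L'\alpha_\sigma^2\varphi_\sigma(0)r^{d-2}\int\psi_\pm .
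$$

Applying (10) at $S$, with $\psi_+$ and $j=L$, yields $P\le(1+o(1))\mathbb EY_{I^+}$.

For the lower bound, let $S'$ be the first time in $I^-$ at which $x_\tau\in(1-\eta)r\mathcal E$. By (10), with $\psi_-$ and $j=L'$, this time exists with probability at least $(1-o(1))\mathbb EY_{I^-}$. Consider the next $j_0=\lfloor\sqrt{N/\rho}\rfloor$ steps. Since $j_0/N\to0$, the path stays in $r\mathcal E$ with probability $1-o(1)$. Since $j_0\rho\to\infty$, one of these steps is evaluated with probability $1-o(1)$. Hence $P\ge(1-o(1))\mathbb EY_{I^-}$. Now let $\eta\to0$. ∎

We return to the original recursion.

**Proposition 1.** *Let $d\ge3$ and $\kappa=\kappa_d$.*

*(a) $Z_T=O(T^{-\kappa}\ln^4T)$ almost surely, and $Z_T=O_P(T^{-\kappa})$.*

*(b) Suppose that almost surely no iterate equals the MLE. Then $1/Z_T=O(T^{\kappa}\ln^4T)$ almost surely, and $\limsup_T\mathbb P(T^\kappa Z_T\le u)\le C\sqrt u$ for $u>0$.*

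*(c) If moreover $\alpha_\tau\sim a\tau^{-l}$ and $\beta<\beta_d$, then for $u>0$,*

$$
\mathbb P(T^\kappa Z_T>u)\to e^{-C_*u^{(d-2)/2}},\qquad C_*=\frac{2a^{2-d/2}\operatorname{Cap}(\mathcal E)}{\kappa(d-2)(2\pi)^{d/2}\sqrt{\det\Sigma}} .
$$

*Proof.* Consider first the localised recursion. In Lemma 4,

$$
T\lambda=\min\{(r^2T^{\kappa_d'})^{d/2},\,(r^2T^{\kappa_d''})^{(d-2)/2}\}.
$$

Both bases are at least $u$, and one of them equals $u$. So $T\lambda\ge\sqrt u$ for $u\ge1$, and $T\lambda\le\sqrt u$ for $u\le1$.

Partition $(T,2T]$ into intervals with lengths between $L$ and $2L$. Successive conditioning on every second interval gives the first bound below. A union bound and monotonicity in $u$ give the second:

$$
\begin{aligned}
\mathbb P(\text{no hit in }(T,2T])&\le e^{-c\sqrt u}, &&1\le u\le\ln^4T,\\
\mathbb P(\text{hit in }(T,2T])&\le C(\sqrt u+\ln^{-2}T), &&0<u\le1 .
\end{aligned}\tag{11}
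$$

Take $T=2^j$ and $u=\ln^{\pm4}T$. By the Borel–Cantelli lemma, the smallest evaluated value of $Q$ in $(T,2T]$ eventually lies between $T^{-\kappa}\ln^{-4}T$ and $T^{-\kappa}\ln^4T$.

Next, let $T_0$ be a large power of two and $u\le1$. The probability that some evaluated $\tau\in(T_0,T]$ has $Q(x_\tau)\le uT^{-\kappa}$ is at most

$$
C\sum_{T_0\le2^j<T}\Big\{\sqrt{u(2^j/T)^\kappa}+j^{-2}\Big\}\le C(\sqrt u+1/\ln T_0).
$$

By Lemma 1, $f(x_\tau)-f(0)=(1+o(1))Q(x_\tau)$ almost surely. Under the hypothesis of (b), the first $T_0$ iterates have a positive smallest gap and are eventually irrelevant. Letting $T_0\to\infty$ and then $\tau_0\to\infty$ transfers these bounds, and the first bound in (11), to the original recursion. This proves (a) and (b).

For (c), fix $u$ and $\varepsilon$, and use the lemmas on the window $[\varepsilon T/2,3T]$. Divide $(\varepsilon T,T]$ into blocks of length $L'$, each preceded by a gap of length $L$. By Lemma 4(a), a hit occurs in the gaps or in the final remainder with probability $O(1/\ln T)$.

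By Lemma 4(b), the conditional hitting probabilities of the blocks are uniformly equivalent to deterministic numbers that tend to zero. Their sum is asymptotic to

$$
\frac{a^{2-d/2}\operatorname{Cap}(\mathcal E)\,r^{d-2}}{(2\pi)^{d/2}\sqrt{\det\Sigma}}\int_{\varepsilon T}^T\tau^{ld/2-2l}\,d\tau=C_*u^{(d-2)/2}\big(1-\varepsilon^{\kappa(d-2)/2}\big),
$$

because $1+ld/2-2l=\kappa(d-2)/2$. By successive conditioning, the probability of no hit converges to the exponential of minus this quantity.

By (b), the times up to $\varepsilon T$ change the limit by at most $C\sqrt{u\varepsilon^\kappa}$. Let $\tau_0\to\infty$ and $\varepsilon\to0$. Since the limit is continuous in $u$, replacing $Q$ by $f-f(0)$ does not affect it. ∎

### 3.2 Combining MCMC and BSGD

Let $N_t(\mathfrak m)$ count the proposals of $\mathfrak m$ up to iteration $t$. Write its record as $p_L(\mathbf y|\mathfrak m)e^{-\Delta_t(\mathfrak m)}$, so that $\Delta_t(\mathfrak m)$ is nonnegative and nonincreasing. Put

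$$
\pi_\Delta(\mathfrak m)\propto\pi(\mathfrak m)e^{-\Delta(\mathfrak m)},\qquad \nu(\mathfrak m)=\sum_{\mathfrak m'}\pi(\mathfrak m')q(\mathfrak m|\mathfrak m')>0.
$$

For $h:\mathcal M\to\mathbb R$, let $\omega^2(h)$ be the asymptotic variance of $h$ under the Metropolis–Hastings chain that uses the exact values (3).

The next lemma uses the Poisson equation, as is standard for adaptive MCMC (Andrieu and Moulines, 2006; Fort et al., 2011). A coupling deals with the fact that a record changes between proposal and acceptance.

**Lemma 5.** *Suppose that, almost surely, $\Delta_t(\mathfrak m)\to0$ for every model that is proposed infinitely often. Then, almost surely, $\Delta_t\to0$, $\hat p_{MC}^{(t)}\to\pi$ and $N_t/t\to\nu$. Moreover, for every $h$, almost surely*

$$
\sum_{s=1}^th(\mathfrak m_s)=\sum_{s=1}^t\pi_{\Delta_s}(h)+M_t+O(1),\tag{12}
$$

*where $M_t$ is a martingale with bounded increments and $M_t/\sqrt t\Rightarrow N(0,\omega^2(h))$.*

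*Proof.* Let $P_\Delta$ be the Metropolis–Hastings kernel for $\pi_\Delta$. On the compact set $0\le\Delta\le\Delta_0$ it is irreducible and Lipschitz in $\Delta$. Hence

$$
u_\Delta=(\mathrm{Id}-P_\Delta+\mathbf 1\pi_\Delta)^{-1}\{h-\pi_\Delta(h)\}
$$

is bounded and Lipschitz in $\Delta$, and it solves $u_\Delta-P_\Delta u_\Delta=h-\pi_\Delta(h)$. Abbreviate $u_s=u_{\Delta_s}$ and $P_s=P_{\Delta_s}$.

Let $\tilde{\mathfrak m}_s$ be the state that iteration $s$ would produce from the same proposal and the same acceptance variable, using the old records. Given the past, it has law $P_{s-1}(\mathfrak m_{s-1},\cdot)$. The function $z\mapsto\min(1,e^z)$ is $1$-Lipschitz and the records are monotone, so

$$
\sum_s\mathbb P(\tilde{\mathfrak m}_s\ne\mathfrak m_s)\le\mathbb E\sum_s\|\Delta_s-\Delta_{s-1}\|_1\le\|\Delta_0\|_1 .
$$

Thus the two states differ only finitely often. Define

$$
M_t=\sum_{s=1}^t\{u_{s-1}(\tilde{\mathfrak m}_s)-P_{s-1}u_{s-1}(\mathfrak m_{s-1})\}.
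$$

By the Poisson equation, $\sum_{s=0}^{t-1}\{h(\mathfrak m_s)-\pi_{\Delta_s}(h)\}-M_t$ equals

$$
u_0(\mathfrak m_0)-u_t(\mathfrak m_t)+\sum_{s=1}^t(u_s-u_{s-1})(\mathfrak m_s)+\sum_{s=1}^t\{u_{s-1}(\mathfrak m_s)-u_{s-1}(\tilde{\mathfrak m}_s)\}.
$$

This is almost surely bounded, which proves (12).

Azuma's inequality gives $M_t=O(\sqrt{t\ln t})$ almost surely. Since $\pi_\Delta(\mathfrak m)\ge c$, equation (12) shows that every model is occupied a positive fraction of the time. Also $N_t(\mathfrak m)=\sum_{s<t}q(\mathfrak m|\mathfrak m_s)+o(t)$, again by Azuma's inequality. So every model is proposed infinitely often, and $\Delta_t\to0$.

Now (12) gives $\hat p^{(t)}_{MC}\to\pi$, and hence $N_t/t\to\nu$. The conditional variance of the $s$-th increment of $M$ is a function of $(\mathfrak m_{s-1},\Delta_{s-1})$ that is continuous in $\Delta$. Its average therefore converges to $\omega^2(h)$, and the martingale central limit theorem applies. ∎

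We can now state the main result.

**Theorem 1 (warm starts).** *Run Algorithm 1 under Conditions 1–3, and let*

$$
\kappa=l+\min\Big\{\frac{2(1-\beta)}D,\ \frac{2(1-l)}{D-2}\Big\}.
$$

*(a) $\mathrm{err}_t=O(t^{-\kappa}\ln^4t)$ almost surely, and $\mathrm{err}_t=O_P(t^{-\kappa})$.*

*(b) If Condition 4 also holds, the order is exact: $1/\mathrm{err}_t=O(t^{\kappa}\ln^4t)$ almost surely, and $1/\mathrm{err}_t=O_P(t^\kappa)$.*

*(c) If moreover $\alpha_\tau\sim a\tau^{-l}$ and $\beta<(lD-2)/(D-2)$, then for $u>0$,*

$$
\mathbb P\left(\frac{(U\nu(F)t)^\kappa\,\mathrm{err}_t}{\pi(F)\{1-\pi(F)\}}>u\right)\to\exp\{-C_*u^{(D-2)/2}\},
$$

*where $C_*$ is the constant of Proposition 1 for the full model.*

*Proof.* Generate the batches and evaluation indicators of every model in advance, and let $Z_{\mathfrak m,T}$ be the corresponding best gaps. Then $\Delta_t(\mathfrak m)=\min\{\Delta_0(\mathfrak m),Z_{\mathfrak m,UN_t(\mathfrak m)}\}$.

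Proposition 1(a) bounds $Z_{\mathfrak m,T}$ when $d_{\mathfrak m}\ge3$. If $d_{\mathfrak m}\le2$, append $3-d_{\mathfrak m}$ artificial coordinates $x'$. Give them the objective $|x'|^2/2$ and the stochastic gradient $x'+\zeta$, where $\zeta$ consists of independent random signs. Section 3.1 applies to the enlarged recursion, whose gap is at least the original gap. So the original gap obeys the upper bounds with exponent $\kappa_3$, and $\kappa_3>\kappa_D$ because $D\ge4$.

Lemma 5 now gives $N_t/t\to\nu$. It also shows that all models are eventually visited, after which $\hat p_{RM}^{(t)}=\pi_{\Delta_t}$. By monotonicity, for every $\eta>0$ and all large $t$, the value $\Delta_t(\mathfrak m)$ lies between the values of $Z_{\mathfrak m,T}$ at the deterministic times $T=(1\pm\eta)U\nu(\mathfrak m)t$. As $\pi_\Delta$ is Lipschitz in $\Delta$, this proves (a).

Every model other than $F$ has an exponent strictly larger than $\kappa_D$. Under Condition 4, Proposition 1(b) therefore gives $\Delta_t(\mathfrak m)=o(\Delta_t(F))$ almost surely for $\mathfrak m\ne F$. Expanding $\pi_\Delta$ at $\Delta=0$,

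$$
\pi_{\Delta_t}(\mathfrak m)-\pi(\mathfrak m)=\pi(F)\Delta_t(F)\{\pi(\mathfrak m)-\mathbf 1(\mathfrak m=F)+o(1)\}.\tag{13}
$$

Hence $\mathrm{err}_t\sim\pi(F)\{1-\pi(F)\}\Delta_t(F)$. Parts (b) and (c) follow from Proposition 1(b) and (c), using the same bracketing of the time and letting $\eta\to0$. ∎

**Remark 1.** Taking $\beta=0$ gives (2). In general, Algorithm 1 makes $\Theta(t^{1-\beta})$ passes over the full data, almost surely. Suppose that $l>2/D$. Then every $\beta\le\beta_D$ gives the same order of error as $\beta=0$, and every $\beta<\beta_D$ gives the same limit law. Every $\beta>\beta_D$ gives a strictly worse exponent.

**Remark 2.** For Theorem 1, the global parts of Condition 1 serve only to prove Lemma 1 and uniqueness of the MLE. If these two facts are known otherwise, as under the conditions of Lachmann et al. (2022), it suffices that each $f_{\mathfrak m,i}$ is $C^3$ near the MLE.

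The term $2(1-l)/(D-2)$ is caused by the clustering of close approaches. A randomisation that shrinks with the step size removes the clusters.

**Theorem 2 (shrinking randomisation).** *Assume Conditions 1–3. In Step 3, with $\tau=kU$, evaluate the likelihood at $\theta_\tau+\tau^{-l/2}\zeta_\tau$, where the $\zeta_\tau$ are independent $N(0,\sigma_{\rm rand}^2I_{d_{\mathfrak m^\star}})$ vectors and $\sigma_{\rm rand}>0$. Leave the recursion (4) unchanged. Then the conclusions of Theorem 1(a) and (b) hold with $\kappa=l+2(1-\beta)/D$, and Condition 4 is not needed.*

*Proof.* For the localised recursion, define hits using the randomised points. Put $r^2=uT^{-\kappa_d'}$ and $\lambda=\rho(r^2/\alpha)^{d/2}$, so that $T\lambda=u^{d/2}$.

Given $x_\tau$ and the earlier history, the randomised point lies in $r\mathcal E$ with probability at most $C(r^2/\alpha)^{d/2}$. For $\tau\ge\sigma+L$, inequality (6) gives $|x_\tau|\le C\sqrt\alpha$ with probability at least $1/2$ given $\mathcal F_\sigma$. On this event the probability above is also at least $c(r^2/\alpha)^{d/2}$.

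The expected number of hits in $I$ is therefore $\Theta(|I|\lambda)$. The expected number after the first hit is at most $CL'\lambda=o(1)$. So Lemma 4(a) holds with the new $\lambda$, and so does (11).

The randomised points converge to the MLE almost surely and, having densities, never equal it. The proofs of parts (a) and (b) of Proposition 1 and Theorem 1 now apply with $\kappa_d'$ in place of $\kappa_d$. ∎

Restarts reduce, through Lemma 5, to independent random search.

**Theorem 3 (restarts).** *Assume Conditions 1 and 2, and take $\beta=0$. At every proposal of $\mathfrak m$, run an optimiser afresh, with output law $\mu_{\mathfrak m}$. With probability $p_{\rm rand}>0$, add $N(0,\sigma^2_{\rm rand}I_{d_{\mathfrak m}})$ noise before the evaluation. Then the conclusion of Theorem 1(a) holds with $\kappa=2/D$.*

*Suppose also that $\mu_F$ has a continuous density, possibly zero, near $\hat\theta_F$. Then the conclusion of Theorem 1(b) holds, and*

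$$
\mathbb P\left(\frac{(\nu(F)t)^{2/D}\,\mathrm{err}_t}{\pi(F)\{1-\pi(F)\}}>u\right)\to\exp\{-c_F\operatorname{vol}(\mathcal E)u^{D/2}\}.
$$

*Here $\mathcal E$ is the ellipsoid of the full model, and $c_F>0$ is the density of the evaluated point at $\hat\theta_F$.*

*Proof.* The gaps of a model of dimension $d$ are independent and identically distributed. As $z\to0$, the set where the gap is at most $z$ lies between the ellipsoids $\hat\theta+(1\pm o(1))\sqrt z\,\mathcal E$. The randomised component has a positive continuous density, so $\mathbb P(\text{gap}\le z)\ge cz^{d/2}$ for small $z$. The best of $k$ gaps thus exceeds $uk^{-2/d}$ with probability at most $e^{-cu^{d/2}}$, for $u\le\ln^4k$ and large $k$.

Under the additional hypothesis, the full model has $\mathbb P(\text{gap}\le z)\sim c_F\operatorname{vol}(\mathcal E)z^{D/2}$. Its best gap therefore exceeds $uk^{-2/D}$ with probability tending to $\exp\{-c_F\operatorname{vol}(\mathcal E)u^{D/2}\}$. The complementary probability is at most $Cu^{D/2}$.

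The almost sure bounds follow from the Borel–Cantelli lemma along $k=2^j$, with $u=\ln^{\pm4}k$. Lemma 5 and (13) transfer all these statements to $\mathrm{err}_t$, as in Theorem 1. ∎

**Corollary 1.** *In each of Theorems 1–3, $\hat p_{MC}^{(t)}\to\pi$ almost surely. Let $\kappa$ be the exponent of that theorem.*

*(a) If $\kappa>1/2$, then $\sqrt t\,\{\hat p^{(t)}_{MC}(h)-\pi(h)\}\Rightarrow N(0,\omega^2(h))$ for every $h$.*

*(b) If $\kappa<1/2$ and the hypothesis for the lower bound holds, then $\pi(F)-\hat p_{MC}^{(t)}(F|\mathbf y)=t^{-\kappa+o(1)}$ almost surely. In particular, the central limit theorem fails.*

*Proof.* The strong law is part of Lemma 5. If $\kappa>1/2$, then $\sum_{s\le t}|\pi_{\Delta_s}(h)-\pi(h)|=o(\sqrt t)$ almost surely, and (12) gives (a).

For (b), take $h=\mathbf 1(\cdot=F)$. By (13), $\pi(F)-\pi_{\Delta_s}(F)$ is eventually positive and equals $s^{-\kappa+o(1)}$. Its sum up to $t$ is $t^{1-\kappa+o(1)}$, which dominates $M_t=O(\sqrt{t\ln t})$ in (12). ∎

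**Remark 3.** Lemmas 1 and 5 also give almost sure convergence of both estimates when $l=1$.

## 4 Examples

### 4.1 Gaussian and logistic regression

Condition 1 holds for both families. Let $\mathbf z_i$ be the rows of the design matrix of a model, and let $\hat\mu_i$ be the fitted means. If the design has full rank and the MLE exists, then $H>0$.

The gradients $\nabla f_i$ sum to zero at the MLE, so $\Gamma$ is a positive multiple of $\sum_i(y_i-\hat\mu_i)^2\mathbf z_i\mathbf z_i^\top$. In logistic regression no residual vanishes, so Condition 2 holds. In Gaussian regression it holds whenever the rows with nonzero residuals have full rank.

Condition 4 holds if the starting point has no atoms and every $\alpha_\tau$ is smaller than the reciprocal of the Lipschitz constant of $g$. The updates are then injective, so only countably many starting points can ever be mapped to the MLE.

### 4.2 Fifteen covariates

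The main experiments of Lachmann et al. (2022) have $p=15$, so $D=16$. With $l=0.9$, the theorems give the following orders. Exponents are rounded to three decimals.

| Strategy | Error of $\hat p_{RM}^{(t)}$ | Full-data passes | Central limit theorem for $\hat p_{MC}^{(t)}$ |
|---|---|---|---|
| Restarts | $t^{-0.125}$ | $t$ | fails |
| Warm starts, $\beta=0$ | $t^{-0.914}$ | $t$ | holds |
| Warm starts, $\beta=\beta_D$ | $t^{-0.914}$ | $t^{0.114}$ | holds |
| Shrinking randomisation, $\beta=0$ | $t^{-1.025}$ | $t$ | holds |

With restarts, halving the error asymptotically takes $256$ times as many iterations. This is consistent with the slow convergence those authors observed in their longest run.

## 5 Discussion

We have strengthened the consistency theorem of Lachmann et al. (2022) to matching upper and lower bounds and, when $\beta<\beta_D$, to a limit law. For their algorithm, warm starts give a strictly better exponent than restarts for every $l\in(0,1)$. When $\kappa>1/2$, the Monte Carlo estimates are asymptotically as efficient as if the values (3) were known. With restarts, their central limit theorem fails as soon as there are four covariates, under the density hypothesis of Theorem 3.

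The results are asymptotic in $t$ for fixed data. The leading term comes from the full model and carries the factor $\pi(F)$. When this probability is tiny, smaller models may dominate the error for a long time. We have not tracked how the constants depend on $n$ and $p$.

The lower bounds concern plain BSGD and the restart scheme. They do not apply to warm-started full-gradient or variance-reduced optimisers (Johnson and Zhang, 2013), which converge geometrically on strongly convex problems.

Three cases are not treated here: rates at $l=1$, the limit law for $\beta\ge\beta_D$, and mode jumping proposals whose local search depends on the current records.

## References

Aldous, D. (1989). *Probability Approximations via the Poisson Clumping Heuristic*. Springer.

Andrieu, C. and É. Moulines (2006). On the ergodicity properties of some adaptive MCMC algorithms. *Annals of Applied Probability* 16, 1462–1505.

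Chung, K. L. (1954). On a stochastic approximation method. *Annals of Mathematical Statistics* 25, 463–483.

Clyde, M., H. DeSimone and G. Parmigiani (1996). Prediction via orthogonalized model mixing. *Journal of the American Statistical Association* 91, 1197–1208.

Dvoretzky, A. and P. Erdős (1951). Some problems on random walk in space. *Proceedings of the Second Berkeley Symposium*, 353–367.

Fort, G., É. Moulines and P. Priouret (2011). Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. *Annals of Statistics* 39, 3262–3289.

Galatolo, S. and S. Chrétien (2026). Distribution of hitting times for dissipative random dynamical systems on $\mathbb R^d$, with application to stochastic gradient descent. arXiv:2609.30274.

Johnson, R. and T. Zhang (2013). Accelerating stochastic gradient descent using predictive variance reduction. *Advances in Neural Information Processing Systems* 26.

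Konakov, V., E. Mammen and L. Huang (2023). Local limit theorems and strong approximations for Robbins–Monro procedures. arXiv:2304.10673.

Lachmann, J. and A. Hubin (2023). Subsampling MCMC for Bayesian variable selection and model averaging in BGNLM. arXiv:2312.16997.

Lachmann, J., G. Storvik, F. Frommlet and A. Hubin (2022). A subsampling approach for Bayesian model selection. *International Journal of Approximate Reasoning* 151, 33–63. arXiv:2201.13198.

Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process. I. *Journal of Mathematical Analysis and Applications* 1, 314–330.

Mertikopoulos, P., N. Hallak, A. Kavis and V. Cevher (2020). On the almost sure convergence of stochastic gradient descent in non-convex problems. *Advances in Neural Information Processing Systems* 33. arXiv:2006.11144.

Polyak, B. T. and A. B. Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization* 30, 838–855.

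Port, S. C. and C. J. Stone (1978). *Brownian Motion and Classical Potential Theory*. Academic Press.

Zhigljavsky, A. and A. Žilinskas (2008). *Stochastic Global Optimization*. Springer.
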